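# Partial Likelihood Estimation for Single-index Hazard Models with a Bounded Link and Heavy-tailed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two properties are often cited in support of fitting a Cox model whose exponential link may be wrong. The coefficients have the right direction when the covariates are elliptically symmetric, and the robust Wald test for a randomized treatment keeps its level. We show that heavy tails can destroy both. Throughout, the true hazard follows a single-index model whose monotone link is bounded away from zero and infinity, censoring is completely random, and follow-up ends at a fixed time.

For elliptical covariates we give a necessary and sufficient condition, with no moment assumption, for the normalized Cox estimator to be consistent for the index. It fails for every multivariate $t$ distribution. For power tails of index greater than one, the estimator converges in law to the normal of a facet of a Poisson polytope. For a lognormal radius, or a Weibull radius with shape below one, it is consistent at the exact rate $(\log n)^{-1/4}$ or $(\log n)^{-1/2}$, respectively.

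In a balanced trial with no treatment effect, suppose the adjustment covariates have finite variance and their limiting score equation has no root. Then the partial likelihood ratio test has asymptotic size at least one half. For a single nonnegative risk factor that is lognormal, or has a power tail of index greater than two, the Lin–Wei robust Wald test has asymptotic size one.

**Keywords** *covariate adjustment; elliptical distribution; link violation; random polytope; sandwich variance*

## 1 Introduction

Single-index models describe covariate effects through one linear combination and leave the shape of the effect unspecified. Let $T$ be a failure time and $X$ a $p\times1$ vector of covariates. The monotone single-index hazard model is

$$\lambda(t\mid x)=\lambda(t)\,\psi(x^\top\beta_0),\qquad \|\beta_0\|=1, \tag{1}$$

where the baseline hazard $\lambda$ and the nondecreasing link $\psi$ are unknown. In practice one usually fits the Cox model $\lambda(t)\exp(x^\top\beta)$ by partial likelihood (Cox, 1975). It is therefore important to know which conclusions of that fit remain correct under (1).

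Brillinger (1982) and Li and Duan (1989) showed that regression with the wrong link can recover the index up to scale for normal or elliptical covariates. Kosorok et al. (2004) obtained a result of this kind for frailty models. Qin et al. (2023) developed maximum likelihood estimation for (1) with a bounded link. Their Proposition 1 states, without a tail condition, that the normalized Cox estimator is consistent for the index when $X$ is elliptically symmetric and censoring is completely random. (Their index has the opposite sign to ours.)

A second line of work concerns inference. Struthers and Kalbfleisch (1986) identified the limit of the misspecified Cox estimator, Lin and Wei (1989) derived its sandwich variance, and Shao and Guo (2025) obtained a weighted chi-squared limit for the likelihood ratio. Lin and Wei (1989), Kong and Slud (1997) and DiRienzo and Lagakos (2001) gave conditions under which robust tests for a randomized treatment remain valid when the adjustment covariates are modeled wrongly.

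These results for the Cox estimator rest on a root of the limiting score equation

$$U(\beta)=E(\Delta X)-\int_0^\tau\frac{E\{Xe^{X^\top\beta}I(Y\ge t)\}}{E\{e^{X^\top\beta}I(Y\ge t)\}}\,dF(t)=0 . \tag{2}$$

Here $C\le\tau$ is the censoring time, $Y=\min(T,C)$, $\Delta=I(T\le C)$ and $F(t)=\Pr(Y\le t,\Delta=1)$. By a root we mean a solution at which the expectations are finite.

If the link is bounded, subjects with extreme covariates stay in the risk set, and (2) can have no root even when $X$ has moments of all orders. Effects that level off are natural for skewed risk factors. Sauerbrei and Royston (1999) used one for the number of positive lymph nodes in the breast cancer trial analyzed by Qin et al. (2023). The sensitivity of the Cox estimator to outlying covariates is well known (Reid and Crépeau, 1985; Bednarski, 1993), and Owen (2007) noted that heavy tails can drive the slope of an imbalanced logistic regression to zero. These observations do not determine the direction of the Cox estimator or the behavior of tests.

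In this paper we develop asymptotic theory that does not require a root of (2), for bounded links and completely random censoring. Section 2 characterizes the elliptical laws for which the Cox estimator recovers the index, and gives rates and limit laws for regular heavy tails. In particular, Proposition 1 of Qin et al. (2023) is false without a tail condition, and Theorem 1 supplies the exact one. Section 3 shows that randomization does not protect the usual covariate-adjusted tests.

## 2 Estimation of the Index

We observe independent copies $(Y_i,\Delta_i,X_i)$, $i=1,\ldots,n$. Let $\widehat\beta$ be the maximum partial likelihood estimator under the Cox model. All results use conditions (C1) and (C2) in the Appendix. In brief, censoring is completely random, a positive fraction of subjects is followed to time $\tau$, and $\psi$ is nonconstant and bounded away from zero and infinity. The link need not be continuous.

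In this section $p\ge2$ and $X$ is elliptically symmetric with a nonsingular scatter matrix. The estimator is invariant under translations of $X$ and equivariant under linear maps. We therefore take $X=R\Theta$, where $\Theta$ is uniform on the unit sphere and independent of the radius $R\ge0$. This is condition (C3). Define

$$Q(m)=\inf\{x\ge0:\Pr(R>x)\le1/m\},\qquad \sigma(n)=\sup_{e\le m\le n}\frac{Q(m)}{\log m}.$$

The exact condition for consistency is stated in Theorem 1. All proofs are given in the Appendix.

**Theorem 1.** *Under conditions (C1)–(C3), $\widehat\beta/\|\widehat\beta\|\to\beta_0$ in probability if and only if*

$$\sigma(2n)/\sigma(n)\to1 . \tag{3}$$

*If $\sigma$ is bounded, $\widehat\beta$ converges in probability to a positive multiple of $\beta_0$. If $\sigma$ is unbounded and (3) holds, then $\sigma(n)\widehat\beta\to\beta_0$ in probability.*

Condition (3) involves neither the link nor the censoring distribution. The function $\sigma$ is bounded exactly when $R$ has an exponential moment. Condition (3) also holds whenever $Q(2n)/Q(n)\to1$, which is the condition of Gnedenko (1943) for relative stability of the sample maximum. It fails whenever some moment of $R$ is infinite. Finite moments of all orders are not enough: (3) holds for a lognormal radius, and fails when that radius is rounded down to a power of two.

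To obtain limit laws we consider two classes of tails for a nonnegative random variable.

- (P$_\alpha$) The survival function is regularly varying with index $-\alpha$.
- (W$_\gamma$) For large $x$ there is a density $e^{-h(x)}$ with $h$ continuously differentiable. The function $k(x)=xh'(x)$ tends to infinity and is regularly varying with index $\gamma\in[0,1)$.

The radius of a $t$ distribution with $\alpha$ degrees of freedom satisfies (P$_\alpha$). A lognormal variable satisfies (W$_0$), and a Weibull variable with shape $\gamma<1$ satisfies (W$_\gamma$).

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let $\Theta_j^*$ be uniform on the unit sphere, and let $G_j$ be standard normal in the subspace orthogonal to $\beta_0$. The $\Theta_j^*$ and $G_j$ are mutually independent and independent of the process.

**Theorem 2.** *Assume conditions (C1)–(C3).*

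*(i) Let $R$ satisfy* (P$_\alpha$) *with $\alpha>1$, and let $\mathcal K$ be the convex hull of the points $\Gamma_j^{-1/\alpha}\Theta_j^*$. Then*

$$\widehat\beta/\|\widehat\beta\|\xrightarrow{d}N,$$

*where $N$ is the outer unit normal of the facet through which the ray $\{t\beta_0:t>0\}$ leaves $\mathcal K$. We have $\Pr(N=\beta_0)=0$, and the support of $N$ is the whole hemisphere centered at $\beta_0$.*

*(ii) Let $R$ satisfy* (W$_\gamma$)*. Then $\|\widehat\beta\|\,Q(n)/\log n\to1$ in probability, and*

$$\sqrt{k\{Q(n)\}}\,\Big(\widehat\beta/\|\widehat\beta\|-\beta_0\Big)\xrightarrow{d}\ \arg\min_{v\perp\beta_0}\Big\|\big(\Gamma_j^{-1}e^{v^\top G_j}\big)_{j\ge1}\Big\|_{1/\gamma}.$$

*The norm is that of $\ell^{1/\gamma}$, or the supremum norm if $\gamma=0$. The minimizer is almost surely unique and nonzero.*

The error is thus of exact order $(\log n)^{-1/2}$ for a Weibull radius with shape below one, and $(\log n)^{-1/4}$ for a lognormal radius. Neither limit law depends on $\psi$, so a stronger covariate effect does not reduce the asymptotic error.

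The proofs explain this. The bulk of the sample contributes a linear function to the log partial likelihood, with gradient proportional to $\beta_0$. A few extreme subjects form a barrier, and $\widehat\beta$ nearly maximizes the linear function inside it. The limiting geometry is known from the theory of convex hulls (Eddy and Gale, 1981; Davis et al., 1987; Kabluchko et al., 2019). The domination of a sum of exponentials by its largest terms is familiar from the random energy model (Derrida, 1981; Ben Arous et al., 2005).

## 3 Covariate Adjustment in Randomized Trials

Let $A\in\{0,1\}$ be a treatment indicator independent of $(X,T,C)$, with $\Pr(A=1)=\pi\in(0,1)$. The treatment thus has no effect. The working model is $\lambda(t)\exp(X^\top\beta+\theta A)$. Write $\widehat\theta$ for the estimated treatment coefficient and $\mathrm{LR}$ for the partial likelihood ratio statistic for $\theta=0$. No symmetry of $X$ is assumed in this section.

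**Theorem 3.** *Assume conditions (C1) and (C2) and $E\|X\|^2<\infty$. If equation (2) has no root, then for every $K$,*

$$\liminf_{n\to\infty}\Pr\big(\sqrt n\,|\widehat\theta|>K,\ \mathrm{LR}>K\big)\ge\min(\pi,1-\pi).$$

In a balanced trial the likelihood ratio test then has asymptotic size at least $1/2$, whatever its nominal level.

To see when the theorem applies, put $\mu=\beta_0^\top U(0)$. It is shown in the Appendix that $\mu>0$. If $X$ is elliptical without an exponential moment, the expectations in (2) are finite only at $\beta=0$, so there is no root. Nor is there a root if $p=1$, $\beta_0=1$ and $Ee^{sX}=\infty$ for all $s>0$, because $U$ is nonincreasing where it is defined.

One might expect the sandwich variance to repair the test. We show for a single covariate that it does not. Put $P_j=\Gamma_j^{-1/\gamma}/\sum_i\Gamma_i^{-1/\gamma}$ for $0<\gamma<1$, and $(P_1,P_2,\ldots)=(1,0,\ldots)$ for $\gamma=0$. Let $A_j^*$ be independent Bernoulli$(\pi)$ variables, independent of these weights. Write $\bar A=\sum_jP_jA_j^*$ and $d=\Pr(\Delta=1)$.

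**Theorem 4.** *Assume conditions (C1) and (C2) with $p=1$, $\beta_0=1$ and $X\ge0$. Let $X$ satisfy either* (W$_\gamma$)*, or* (P$_\alpha$) *with $\alpha>2$, in which case set $\gamma=0$.*

*(i) The model-based Wald statistic for $\theta=0$ diverges in absolute value in probability, and*

$$\widehat\theta\,\max_{j\le n}X_j\xrightarrow{d}\frac{\mu\,(\pi-\bar A)}{\pi(1-\pi)\,d}.$$

*The limit is almost surely nonzero.*

*(ii) If $\gamma=0$, the Wald statistic based on the Lin–Wei sandwich variance also diverges in absolute value in probability. With probability tending to one, $\widehat\theta<0$ if and only if the subject with the largest covariate is treated.*

*(iii) If $0<\gamma<1$, the sandwich Wald statistic converges in distribution to*

$$Z_\gamma=\frac{\pi-\bar A}{\{\sum_jP_j^2(A_j^*-\bar A)^2\}^{1/2}},$$

*and $\Pr(|Z_\gamma|>x)\ge cx^{-\gamma}$ for some $c>0$ and all $x\ge1$.*

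For a lognormal risk factor, the robust Wald test therefore declares an inert treatment beneficial or harmful with probability tending to one. The assignment of one patient decides which. For $\gamma>0$, the $P_j$ are Poisson–Dirichlet weights (Pitman and Yor, 1997), and $\bar A$ has the generalized arcsine law of Lamperti (1958).

## 4 Remarks

Both failures can be avoided. If the center and scatter of an elliptical $X$ are known, one may replace $R\Theta$ by $\min(R,K)\Theta$ for a fixed $K>0$. This preserves the symmetry about $\beta_0$ and returns the problem to the bounded setting of Lin and Wei (1989). In a trial, a rerandomization test remains exact. The proof of Theorem 3 also suggests a diagnostic. Under its conditions, the sum of squared martingale residuals from the fit without treatment, divided by the number of events, diverges.

Theorem 1 covers every radial distribution. Theorem 2 gives no limit law for $\alpha\le1$ or for exponential tails. Unbounded links and covariate-dependent censoring are not treated. The results are asymptotic and involve logarithmic scales, and we make no claim about the sample size at which the limits become accurate.

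## Appendix

### Regularity Conditions

Write $\Lambda(t)=\int_0^t\lambda(u)\,du$.

(C1) $C$ is independent of $(T,X)$, $C\le\tau$, and $\Pr(C=\tau)>0$. Almost surely, $0<\Lambda(C)\le\Lambda(\tau)<\infty$.

(C2) Model (1) holds with $\psi$ nondecreasing and bounded away from zero and infinity. The variable $\psi(X^\top\beta_0)$ is not almost surely constant, and $X$ is not concentrated on a hyperplane.

(C3) $p\ge2$ and $X=R\Theta$, with $\Theta$ uniform on the unit sphere and independent of $R\ge0$.

### Preliminary Results

Call a subject with $Y=\tau$ a survivor. Given $X$, the probabilities of being a survivor and of having an observed failure are bounded below by a positive constant. Define

$$S_n(t,\beta)=\frac1n\sum_jI(Y_j\ge t)e^{\beta^\top X_j},\qquad F_n(t)=\frac1n\sum_j\Delta_jI(Y_j\le t),$$

and $S(t,\beta)=ES_n(t,\beta)$. The normalized log partial likelihood is the concave function

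$$\ell_n(\beta)=\frac1n\sum_j\Delta_j\beta^\top X_j-\int_0^\tau\log\frac{S_n(t,\beta)}{S_n(t,0)}\,dF_n(t),\qquad \ell_n(0)=0 .$$

Every unit vector $u$, together with all nearby ones, strictly separates two balls of positive probability. By compactness, almost surely for large $n$, every $u$ admits a failure $i$ and a survivor $j$ with $u^\top X_i<u^\top X_j$. Hence $\widehat\beta$ exists and is unique.

Let $\widehat H(t)=\int_0^tdF_n(u)/S_n(u,\widehat\beta)$ be the Breslow estimator, and put $w_j=e^{\widehat\beta^\top X_j}\widehat H(Y_j)$. Then

$$\sum_j(\Delta_j-w_j)=0,\qquad \sum_jX_j(\Delta_j-w_j)=0. \tag{4}$$

Let $H(t)=-\log\Pr(T>t)$, so that $dF(t)=S(t,0)\,dH(t)$ and $EH(Y)=\Pr(\Delta=1)$. Put $g(z)=E\{\Delta-H(Y)\mid X^\top\beta_0=z\}$. A larger hazard strictly increases the probability of failure and makes $Y$ stochastically smaller. Thus $g(z)$ is a strictly increasing function of $\psi(z)$. If $E\|X\|<\infty$, then

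$$\nabla\ell_n(0)\to U(0)=E\{Xg(X^\top\beta_0)\},\qquad \mu=\mathrm{cov}\{X^\top\beta_0,\,g(X^\top\beta_0)\}>0 .$$

Under (C3), symmetry gives $U(0)=\mu\beta_0$.

The first lemma is the convexity argument of Geyer (1996) and Knight (1999). It follows from Skorokhod's representation and Theorems 7.17 and 7.33 of Rockafellar and Wets (1998).

**Lemma 1.** *Let $M_n$ be finite random concave functions on a Euclidean space. Suppose that, on a countable dense set, their finite-dimensional distributions converge to those of $M$, with the value $-\infty$ allowed. Suppose that $M$ is almost surely concave, upper semicontinuous, finite on some nonempty open set, and uniquely maximized. Then maximizers of $M_n$ converge in distribution to the maximizer of $M$.*

**Lemma 2.** *Assume (C1), (C2) and $E\|X\|<\infty$. Let $\rho(u)=e^u-1-u$.*

*(a) For each $\beta$, $\ell_n(\beta)$ converges almost surely to its population version $\ell(\beta)$. This function is upper semicontinuous, equals $-\infty$ exactly when $Ee^{\beta^\top X}=\infty$, and is strictly concave elsewhere. There are $c,K>0$ such that, almost surely for large $n$, $\ell_n(\beta)\le K-c\|\beta\|$ for all $\beta$.*

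*(b) Uniformly in $\beta$, $\ 0\le\beta^\top\nabla\ell_n(0)-\ell_n(\beta)\le O_p(1)\,n^{-1}\sum_j\rho(\beta^\top X_j)$.*

*(c) Let the index $j$ be chosen using the covariates alone. Then $1/F_n(Y_j)$ and $1/H(Y_j)$ are $O_p(1)$. For any random $\beta_n=o_p(1)$,*

$$\ell_n(\beta_n)\le O_p(\|\beta_n\|)-F_n(Y_j)\log\{1+\rho(\beta_n^\top X_j)/n\}.$$

*Proof.* If $Ee^{\beta^\top X}$ is finite, $S_n(\cdot,\beta)$ converges uniformly to a function bounded away from zero. Otherwise $S_n(\tau,\beta)\to\infty$. Fatou's lemma gives semicontinuity, and Hölder's inequality gives strict concavity.

Let $\bar x=E(X\mid\Delta=1)$. By compactness there are $\epsilon>0$ and finitely many balls of positive probability such that every unit $u$ satisfies $u^\top(x-\bar x)\ge\epsilon$ throughout one of them. The survivors in each ball eventually make up a positive fraction of the sample. Thus $S_n(\tau,\beta)\ge c\exp(\beta^\top\bar x+\epsilon\|\beta\|)$, which completes (a).

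Let $\bar X(t)$ and $\bar\rho(t)$ be the averages of $X_j$ and $\rho(\beta^\top X_j)$ over the risk set at $t$. Then

$$S_n(t,\beta)/S_n(t,0)=1+\beta^\top\bar X(t)+\bar\rho(t).$$

Concavity and $\log(1+x)\le x$ give (b). At $\beta_n$ this ratio is at least $\{1-O_p(\|\beta_n\|)\}\{1+I(t\le Y_j)\rho(\beta_n^\top X_j)/n\}$, which gives the inequality in (c). Finally, $F$ and $H$ are bounded below by a positive multiple of $\Lambda$, and $\Pr\{\Lambda(Y)\le\epsilon\mid X\}\to0$ uniformly in $X$ as $\epsilon\to0$. ∎

**Lemma 3.** *Let $R$ satisfy* (W$_\gamma$) *and let $p\ge1$. Choose $b_n\to\infty$ solving $nbe^{-h(b)}=k(b)^{(p+1)/2}$, and put*

$$k_n=k(b_n),\quad L_n=\log(n/b_n),\quad s_n=L_n/b_n,\quad \eta_n=L_n/k_n,\quad x_j=k_n(R_j/b_n-1).$$

*Then $L_n\sim\log n$, $s_n\to0$, $\eta_n\to1/\gamma\in(1,\infty]$, $b_n\sim Q(n)$ and $n\Pr(R>2b_n)\to0$. There are $\delta\in(0,1)$, a constant $\kappa<1/\gamma$ and a function $\varphi$ such that the following hold for large $n$.*

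*(a) $e^{2s_nr}\le\varphi(r)$ for $0\le r\le\delta b_n$, and $E\{R^q\varphi(R)^2\}<\infty$ for all $q\ge0$.*

*(b) On the range $\delta b_n<R_j\le2b_n$, the points $x_j$ have intensity $k_n^{(p-1)/2}\nu_n(x)$. Here $\nu_n(x)\to e^{-x}$ locally uniformly, $\nu_n(x)\le e^{\kappa|x|}$ for $x<0$, and $\nu_n(x)\le e^{-x/3}$ for $x\ge0$.*

*Proof.* We use standard facts on regular variation (Bingham et al., 1987). By Karamata's theorem, $h$ is regularly varying with index $\gamma$ and $k/h\to\gamma$. Since $k\to\infty$, we have $h(x)/\log x\to\infty$. Hence $h(b_n)\sim\log n\sim L_n$, which gives the limits of $s_n$ and $\eta_n$.

Fix $\gamma'\in(\gamma,1)$. Potter's bound gives $s_nr\le3(r/b_n)^{1-\gamma'}h(r)$ for $r_0\le r\le b_n$, with $r_0$ fixed. For small $\delta$, part (a) follows with $\varphi=e^{h/4}$ beyond $r_0$ and $\varphi$ constant below it.

With $u=1+x/k_n$ we have $\nu_n(x)=\exp\{h(b_n)-h(ub_n)\}$. Uniformly for $u\in[\delta,2]$,

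$$h(ub_n)-h(b_n)=\{1+o(1)\}\,k_n\int_1^ut^{\gamma-1}dt .$$

For $u\in[\delta,1)$, the average of $t^{\gamma-1}$ over $[u,1]$ is at most its average over $[\delta,1]$, which is less than $1/\gamma$. On $[1,2]$ the integrand is at least $1/2$. This proves (b).

For $u\ge2$ we have $h(ub_n)-h(b_n)\ge k_n/3+2\log(u/2)$. So $n\Pr(R>2b_n)\le2k_n^{(p+1)/2}e^{-k_n/3}\to0$. Together with (b), this shows that $n\Pr(R>ub_n)$ tends to zero for $u>1$ and to infinity for $u<1$. Hence $Q(n)\sim b_n$. ∎

### Proof of Theorem 1

Write $R_j=Q(1/\xi_j)$ with $\xi_j$ independent and uniform on $(0,1)$. For $m\ge e$,

$$R_j\le\sigma(m)\log(e/\xi_j)\quad\text{whenever }\xi_j\ge1/m. \tag{5}$$

*Sufficiency when $\sigma$ is bounded.* Here $R$ has an exponential moment, so $\ell$ is finite near zero with gradient $\mu\beta_0$ at zero. By Lemma 2(a), it has a unique maximizer $\beta^*$. Since $\ell$ is invariant under orthogonal maps fixing $\beta_0$, we have $\beta^*=c^*\beta_0$. Concavity gives $0<\ell(\beta^*)\le c^*\mu$, so $c^*>0$. Lemma 1 yields $\widehat\beta\to\beta^*$.

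*Sufficiency when $\sigma$ is unbounded.* Under (3) the monotone function $\sigma$ is slowly varying. Thus $Q(n)=n^{o(1)}$ and $R$ has all moments. Put $s_n=1/\sigma(n)$ and $M_n(v)=\ell_n(s_nv)/s_n$.

Suppose $\|v\|<a<1$. With probability at least $1-1/K$, all $\xi_j$ exceed $1/(Kn)$. On that event, (5) gives for large $n$

$$\rho(s_nv^\top X_j)\le s_n^2R_j^2(e/\xi_j)^a .$$

By Hölder's inequality, $R_j^2\xi_j^{-a}$ has a finite mean. Lemma 2(b) then gives $M_n(v)\to\mu\beta_0^\top v$.

Suppose $\|v\|>1$, and take $\epsilon\in(0,1)$ with $a=\|v\|(1-\epsilon)^2>1$. By slow variation there are $m_n=o(n)$ with $Q(m_n)\ge(1-\epsilon)\sigma(n)\log m_n$ and $m_n\to\infty$. Consider the survivors with $R_j\ge Q(m_n)$ and $v^\top\Theta_j\ge(1-\epsilon)\|v\|$. Their number is binomial with mean at least $cn/m_n\to\infty$. With probability tending to one,

$$S_n(\tau,s_nv)\ge(c/2)\,m_n^{a-1}\to\infty,$$

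so $M_n(v)\to-\infty$.

The limit of $M_n$ is therefore $\mu\beta_0^\top v$ restricted to the unit ball. Lemma 1 gives $\widehat\beta/s_n\to\beta_0$.

*Necessity.* Suppose (3) fails. We choose a subsequence of $n$ and a constant $c_0\in(0,1)$ as follows.

- Case A: all moments of $R$ are finite. Take $a_0>1$ and a subsequence with $\sigma(2n)\ge a_0\sigma(n)$. Then $\sigma(n)\to\infty$ and $Q(2n)\ge a_0\sigma(n)\log n$. Choose $c_0\in(1/a_0,1)$.
- Case B: some moment is infinite. Then $Q(n)/n^a$ is unbounded for some $a\in(0,1)$. Take its record times, at which $Q(m)\le Q(n)(2m/n)^a$ for all real $m\in[1,n]$. Choose $c_0=1/2$.

Fix $m_0\ge2$ and condition on the event

$$\xi_1\le1/(2n),\qquad \xi_j>m_0/n\ \text{ for all }j\ge2 .$$

The $n$ disjoint versions of this event have total probability tending to $e^{-m_0}/2$. It therefore suffices to prove inconsistency under the conditional law. Subjects $2,\ldots,n$ remain independent. Laws of large numbers still apply to them, because they are conditioned on an event whose probability is bounded below. Let $\sum'$ denote summation over $j\ge2$, and put

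$$B=\sum{}'R_j,\qquad D=\sum{}'X_j\{\Delta_j-H(Y_j)\},\qquad s^*=\frac{\log n}{c_0R_1}.$$

*Step 1.* There are $c_1,c_2>0$, not depending on $m_0$, such that for large $n$ the following event has probability at least $c_2$:

$$Y_1=\tau,\quad\Delta_1=0,\quad \Theta_1^\top\beta_0\ge(1+c_0)/2,\quad \mathrm{dist}(D,\mathbb RX_1)\ge c_1B. \tag{6}$$

To see this, let $\omega(r)=E\{\Theta^\top\beta_0\,g(r\Theta^\top\beta_0)\}$. By symmetry and the monotonicity of $g$, the function $\omega$ is nonnegative and nondecreasing. By (C2), $\omega(r_0)>0$ for some $r_0>0$ with $\Pr(R\ge r_0)>0$.

Given the radii, $\beta_0^\top D$ has mean $\sum'R_j\omega(R_j)$. A positive fraction of the radii are at least $r_0$, so this mean is at least $2c_3B$ with probability tending to one, for a constant $c_3>0$. Since $\|D\|\le\{1+H(\tau)\}B$, it follows that $\|D\|\ge c_3B$ with probability bounded below.

The direction $\Theta_1$ is uniform and independent of $D$, and $p\ge2$. With probability bounded below, it lies in the stated cap and makes at least a small fixed angle with the line through $D$. Subject 1 is then a survivor with probability bounded below. This proves the claim.

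*Step 2.* We have

$$\frac{B\log n}{nR_1}=o_p(1),\qquad \frac1n\sum{}'(e^{s^*R_j}-1)=o_p(1). \tag{7}$$

Moreover, given $\epsilon\in(0,1/2)$, we can choose $m_0$ so that for large $n$, with probability at least $1-\epsilon$,

$$\sum{}'R_j(e^{sR_j}-1)\le\epsilon\,(B+R_1e^{c_0sR_1})\quad\text{for all }0\le s\le s^*. \tag{8}$$

In Case A, $B/n\to ER>0$ and $R_1\ge a_0\sigma(n)\log n$. By (5), $e^{s^*R_j}\le(e/\xi_j)^{1/(c_0a_0)}$, and the exponent is less than one. Hence $\sum'(1+R_j)(e^{s^*R_j}-1)=O_p(ns^*)=o_p(n)$. This gives (7) and (8).

In Case B, $R_j/R_1\le r_j:=\{2/(n\xi_j)\}^a$. Therefore $B/(nR_1)=O_p(n^{-a})$. With $q=2/a$ we have $E\sum'r_j^q\le4/m_0$. Take $m_0$ so large that all $r_j\le c_0/2$, and write $L=sR_1$. The terms of (8) with $sR_j\le\epsilon/2$ sum to at most $\epsilon B$. Every other term has $Lr_j>\epsilon/2$ and is at most

$$R_1r_je^{c_0L/2}\le R_1(2L/\epsilon)^{q-1}e^{c_0L/2}r_j^q\le K_\epsilon R_1e^{c_0L}r_j^q ,$$

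where $K_\epsilon$ does not depend on $L$ or $m_0$. Markov's inequality gives (8) for large $m_0$. For any $\epsilon'\in(0,1)$, the same split bounds the second expression in (7) by $\epsilon'+O_p\{n^{-1/2}(\log n)^q\}$.

*Step 3.* Work on the event where (6) and (8) hold and

$$\big\|\widehat\beta/\|\widehat\beta\|-\beta_0\big\|\le(1-c_0)/2. \tag{9}$$

With $s=\|\widehat\beta\|$, we have $\widehat\beta^\top X_1\ge c_0sR_1$. Subject 1 is in every risk set, so

$$0\le\ell_n(\widehat\beta)\le sB/n-F_n(\tau)(c_0sR_1-\log n).$$

By (7), $sR_1=O_p(\log n)$ and $sB/n=o_p(1)$. Applying $e^u\ge1+u$ to the other subjects gives, uniformly in $t$,

$$S_n(t,\widehat\beta)/S_n(t,0)\ge1-o_p(1)+(e^{\widehat\beta^\top X_1}-1)/n .$$

Since $\ell_n(\widehat\beta)\ge0$, it follows that $e^{\widehat\beta^\top X_1}=o_p(n)$, and hence $s\le s^*$.

By (7), $n^{-1}\sum_j|e^{\widehat\beta^\top X_j}-1|=o_p(1)$, so $\widehat H\to H$ uniformly. Equations (4) and (8) now give

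$$\|w_1X_1-D\|\le\sum{}'R_j|w_j-H(Y_j)|\le\{\epsilon H(\tau)+o_p(1)\}B+\epsilon w_1R_1 .$$

As $\|D\|\le\{1+H(\tau)\}B$, this first gives $w_1R_1\le KB$, and then $\mathrm{dist}(D,\mathbb RX_1)\le K'\epsilon B$. The constants depend only on $H(\tau)$.

Choose $\epsilon<\min(c_1/K',c_2/2)$. The last bound then contradicts (6). Thus the probability that (6), (8) and (9) all hold tends to zero, and (9) fails with conditional probability at least $c_2/2-o(1)$. ∎

### Proof of Theorem 2

*Part (i).* Put $b_n=Q(n)$, $L_n=\log(n/b_n)\sim(1-1/\alpha)\log n$ and $s_n=L_n/b_n\to0$. Away from the origin, the points $X_j/b_n$ converge in distribution to the Poisson process $\{\Gamma_j^{-1/\alpha}\Theta_j^*\}$. Hence $m_n(v)=\max_jv^\top X_j/b_n$ converges, jointly for finitely many $v$, to the support function of $\mathcal K$. At a fixed $v$, that function equals one with probability zero.

Let $M_n(v)=\ell_n(s_nv)/s_n$. On the event $m_n(v)\ge1+\epsilon$, the maximizing subject has $\rho(s_nv^\top X_j)/n\ge e^{\epsilon L_n}/(2b_n)$, which is of larger order than $s_n$. Lemma 2(c) gives $M_n(v)\to-\infty$ on this event.

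On the event $m_n(v)\le1-\epsilon$, split the sum in Lemma 2(b). For $u\le1$ we have $\rho(u)\le\min(u^2,|u|)$. By dominated convergence, the terms with $s_nv^\top X_j\le1$ sum to $o_p(ns_n)$. By Potter's bound there are $O_p(L_n^{\alpha+1})$ other terms. Each is at most $(n/b_n)e^{-\epsilon L_n}$, so they also sum to $o_p(ns_n)$. Thus $M_n(v)=\mu\beta_0^\top v+o_p(1)$.

The limit of $M_n$ is therefore $\mu\beta_0^\top v$ restricted to the polar body $\{v:v^\top x\le1\text{ for all }x\in\mathcal K\}$. Almost surely $\mathcal K$ contains a ball about the origin, outside which there are finitely many Poisson points. So $\mathcal K$ is a polytope.

By rotation invariance and Fubini's theorem, almost surely $\beta_0$ is not a facet normal and its ray leaves $\mathcal K$ through the relative interior of a facet. The limit then has a unique maximizer, namely $N$ divided by the distance from the origin to the hyperplane of that facet. Lemma 1 gives the convergence.

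Clearly $N^\top\beta_0>0$. Given a unit vector $u$ with $u^\top\beta_0>0$, choose a simplex with $p$ vertices in $\{x:u^\top x=2\}$ whose relative interior meets the ray. With positive probability there is one Poisson point near each vertex and no other point outside the unit ball. Then $N$ is near $u$, which identifies the support.

*Part (ii).* Use the notation of Lemma 3. For fixed $y\in\mathbb R$ and $v\perp\beta_0$, put

$$\beta=\beta(y,v)=s_n\{(1+y/k_n)\beta_0+v/\sqrt{k_n}\}.$$

Let $\mathcal T=\{j:R_j>\delta b_n\}$. Split $S_n=S_n^-+S_n^+$ into the contributions of $j\notin\mathcal T$ and $j\in\mathcal T$. Let $\ell_n^-$ be $\ell_n$ with $S_n^-(t,\beta)$ in place of $S_n(t,\beta)$.

*The bulk.* By Lemma 3(a), uniformly on $\|\beta\|\le2s_n$ and in $t$, we have $S_n^-(t,\beta)\to S(t,0)$ and $\nabla^2\ell_n^-(\beta)=O_p(1)$. It follows that $\nabla\ell_n^-(s_n\beta_0)\to\mu\beta_0$.

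The component of this gradient orthogonal to $\beta_0$ has the form $n^{-1}\sum_ja_jX_j^\perp$. The coefficients depend only on the variables $(R_i,X_i^\top\beta_0,Y_i,\Delta_i)_{i\le n}$ and satisfy $|a_j|\le1+O_p(1)\varphi(R_j)$. Given those variables, the $X_j^\perp$ are independent and symmetric. So this component is $O_p(n^{-1/2})$. Since $k_n=O(\log n)$, Taylor's formula gives

$$\frac{k_n}{s_n}\{\ell_n^-(\beta)-\ell_n^-(s_n\beta_0)\}=\{\mu+o_p(1)\}y+O_p(\sqrt{k_n/n})+O_p(s_n)=\mu y+o_p(1).$$

Hence the concave function $M_n(y,v)=(k_n/s_n)\{\ell_n(\beta)-\ell_n^-(s_n\beta_0)\}$ equals $\mu y-\Pi_n+o_p(1)$, where

$$\Pi_n=\frac{k_n}{s_n}\int\log\Big(1+\frac{S_n^+}{S_n^-}\Big)dF_n,\qquad \frac{k_n}{s_n}S_n^+(t,\beta)=\frac1{\eta_n}\sum_{j\in\mathcal T}I(Y_j\ge t)e^{\eta_n\zeta_j}, \tag{10}$$

and $\zeta_j=(\beta^\top X_j-L_n)/\eta_n$.

*The extreme subjects.* For $\Theta_j$ in the hemisphere centered at $\beta_0$, put $g_j=\sqrt{k_n}\,\Theta_j^\perp$ and $z_j=x_j-\|g_j\|^2/2$. On bounded sets of $(x_j,g_j)$,

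$$\zeta_j=y+z_j+v^\top g_j+o(1).$$

By Lemma 3(b), the points $(z_j,g_j)$ converge on bounded sets to a Poisson process with intensity proportional to $e^{-z-\|g\|^2/2}$. This process can be written as $(\text{constant}-\log\Gamma_j,\,G_j)$. Since $\psi$ has a limit at infinity, the marks $H(Y_j)$ converge jointly to independent, identically distributed, bounded and positive variables $H_j$, independent of the process.

We next show that subjects outside a large bounded set are negligible. We may assume that all $R_j\le2b_n$. Let $q_j=k_n(1-\Theta_j^\top\beta/\|\beta\|)$. As $\|\beta\|/s_n=1+O(1/k_n)$, there is a constant $K$ such that

$$\zeta_j\le x_j-\delta q_j+K\quad(j\in\mathcal T),\qquad \Pr(q_j\le l)\le K(l/k_n)^{(p-1)/2}.$$

Consider the cell $\{x_j\in[i,i+1),\ q_j\in[l,l+1)\}$ for integers $i$ and $l\ge0$. By Lemma 3(b), its expected number of subjects in $\mathcal T$ is at most $K(l+1)^p\nu_i$, where $\nu_i=e^{\kappa|i|}$ for $i<0$ and $\nu_i=e^{-i/3}$ otherwise. Fix $\eta\in(\kappa,1/\gamma)$. Then

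$$\sum_{i,l}(l+1)^p\,\nu_i\min\{1,e^{\eta(i+1-\delta l+K)}\}<\infty .$$

So the contribution to $\sum_{\mathcal T}\min(1,e^{\eta\zeta_j})$ from outside a large finite set of cells has arbitrarily small mean, uniformly in large $n$. When this contribution is below one, it also bounds the corresponding contribution to $\sum_{\mathcal T}e^{\eta_n\zeta_j}$, because $\eta_n\ge\eta$. Finitely many cells correspond to a bounded set of $(x_j,g_j)$.

*The limit for $\gamma>0$.* By (10), $\sup_tS_n^+=o_p(1)$, so the logarithm may be linearized. Jointly for finitely many $(y,v)$,

$$M_n(y,v)\xrightarrow{d}\mu y-c\,e^{y/\gamma}\sum_jH_j\big(\Gamma_j^{-1}e^{v^\top G_j}\big)^{1/\gamma}$$

for a constant $c>0$. The points $\Gamma_jH_j^{-\gamma}$ form a homogeneous Poisson process, so removing the $H_j$ changes only $c$ in the law of the limit.

The sum is almost surely finite for all $v$, since $1/\gamma>1$ and $\|G_j\|=O(\sqrt{\log j})$. It is strictly convex and coercive in $v$. Maximizing first over $y$ shows that the limit has a unique maximizer, whose $v$ component minimizes the sum.

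*The limit for $\gamma=0$.* Now $\eta_n\to\infty$, and $\max_{\mathcal T}\zeta_j$ converges in law to $y+W(v)$, where $W(v)=\text{constant}+\max_j(v^\top G_j-\log\Gamma_j)$. This limit has a continuous distribution.

When $\max\zeta_j\le-\epsilon$, (10) and the preceding bound give $\Pi_n\to0$. When $\max\zeta_j\ge\epsilon$, the maximizing subject gives

$$\Pi_n\ge\frac{k_n}{s_n}F_n(Y_j)\log\Big(1+\frac{s_n}{k_n}\frac{e^{\epsilon\eta_n}}{2\eta_n}\Big)\to\infty,$$

by Lemma 2(c). Thus the limit of $M_n$ is $\mu y$ restricted to $\{y\le-W(v)\}$.

The function $W$ is coercive and is locally a maximum of finitely many affine functions. Suppose it were minimized along a segment. At the midpoint, the active slopes would be orthogonal to the segment and would have zero in their convex hull. By Carathéodory's theorem, zero would be a convex combination of at most $p-1$ of the $G_j$, which has probability zero. So the minimizer is unique.

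In both cases Lemma 1 applies to the maximizer $(\widehat y,\widehat v)$ of $M_n$. Since $\widehat\beta=\beta(\widehat y,\widehat v)$, we obtain $\|\widehat\beta\|/s_n\to1$ and

$$\sqrt{k_n}\,(\widehat\beta/\|\widehat\beta\|-\beta_0)=\widehat v+o_p(1).$$

By Lemma 3, $k_n\sim k\{Q(n)\}$ and $s_n\sim\log n/Q(n)$. Finally, a minimum at $v=0$ would require $\sum_j\Gamma_j^{-1/\gamma}G_j=0$, or $G_1=0$ when $\gamma=0$. These events have probability zero. ∎

### Proof of Theorem 3

In this proof, $\widehat\beta$, $\widehat H$ and $w_j$ refer to the fit without the treatment indicator. We first show that $n^{-1}\sum_jw_j^2\to\infty$ almost surely.

Fix a sample path on which the bound in Lemma 2(a) holds, $F_n\to F$, and the strong laws used below hold for every integer $K$. These include the uniform law for $(1,X)e^{\beta^\top X}I(Y\ge t,\|X\|\le K)$ over $t$ and bounded $\beta$. Suppose that $n^{-1}\sum_jw_j^2\le B$ along a subsequence. Since $\widehat\beta$ is bounded, we may pass to a further subsequence on which $\widehat\beta\to\beta$ and $\widehat H$ converges weakly to some $H^*$.

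Dropping subjects with $\|X_j\|>K$ from $S_n$ and letting $K\to\infty$ gives

$$dH^*(t)\le dF(t)/S(t,\beta). \tag{11}$$

In particular $H^*$ is continuous. By the Cauchy–Schwarz inequality, subjects with $\|X_j\|>K$ contribute to $n^{-1}\sum_j(1,X_j)w_j$ a vector whose norm is asymptotically at most

$$\big[B\,E\{(1+\|X\|^2)I(\|X\|>K)\}\big]^{1/2}.$$

This tends to zero as $K\to\infty$. Also $E\{e^{\beta^\top X}H^*(Y)\}^2\le B$ by truncation. We may therefore pass to the limit in (4):

$$E\{e^{\beta^\top X}H^*(Y)\}=F(\tau),\qquad E\{Xe^{\beta^\top X}H^*(Y)\}=E(\Delta X).$$

The first identity rules out $H^*\equiv0$, so $S(\cdot,\beta)$ is finite. It then forces equality in (11). Since $E\{H^*(Y)\mid X\}$ is bounded below, $E(\|X\|e^{\beta^\top X})$ is finite. The second identity now says that $\beta$ is a root of (2), a contradiction.

Put $a_j=\Delta_j-w_j$, so that $n^{-1}\sum_ja_j^2\to\infty$. The unnormalized score for $\theta$ at $(\widehat\beta,0)$ is $V=\sum_j(A_j-\pi)a_j$, and the $a_j$ are independent of the assignments. Condition on the $a_j$ and consider the event $|V|\le K\sqrt n$.

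If some $|a_j|>2K\sqrt n$, then given the other assignments at most one value of $A_j$ produces this event. Its probability is then at most $\max(\pi,1-\pi)$. Otherwise the Berry–Esseen inequality bounds its probability by a constant times $K(n/\sum_ja_j^2)^{1/2}$, which tends to zero. Thus, for every $K$,

$$\liminf_n\Pr(|V|>K\sqrt n)\ge\min(\pi,1-\pi).$$

The second derivative of the log partial likelihood in $\theta$ is at least $-n/4$. Varying $\theta$ alone therefore gains at least $2V^2/n$. By concavity, and because the score for $\beta$ vanishes at $(\widehat\beta,0)$, the total gain is at most $V\widehat\theta$. Hence $\mathrm{LR}\ge4V^2/n$ and $|\widehat\theta|\ge2|V|/n$. ∎

### Proof of Theorem 4

Now $(\widehat\beta,\widehat\theta)$, $\widehat H$ and $w_j=e^{\widehat\beta X_j+\widehat\theta A_j}\widehat H(Y_j)$ refer to the joint fit. Relabel the subjects so that $X_1\ge X_2\ge\cdots$.

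*Step 1: preliminary bounds.* The limiting criterion is

$$\ell(\beta)+d\{\pi\theta-\log(1-\pi+\pi e^\theta)\}.$$

Here $\ell(\beta)=-\infty$ for $\beta>0$, while $-\infty<\ell(\beta)\le\mu\beta$ for $\beta\le0$. Lemma 1 gives $(\widehat\beta,\widehat\theta)\to0$. Lemma 2(c), applied to the covariate $(X,A)$, then gives $e^{\widehat\beta X_1}=o_p(n)$. In particular, with probability tending to one, $\widehat\beta\le\bar\beta:=\log n/X_1=o_p(1)$.

Under (W$_\gamma$), apply Lemma 3 with $p=1$ and let $\mathcal T=\{j:X_j>\delta b_n\}$. Under (P$_\alpha$), let $\mathcal T=\{j:X_j>Q(n)/(\log n)^2\}$ and $\varphi\equiv2$. In both cases $E\{(1+X^2)\varphi(X)^2\}<\infty$ and, with probability tending to one,

$$e^{\beta X_j}\le\varphi(X_j)\quad\text{for all }j\notin\mathcal T\text{ and }\beta\le\bar\beta. \tag{12}$$

Put $L=\log(n/X_1)$ and $\beta'=(1-\epsilon_0)L/X_1$. For small fixed $\epsilon_0>0$, in probability,

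$$\sum_{j\in\mathcal T,\ j>J}e^{\beta'(X_j-X_1)}\to0\quad\text{as }n\to\infty\text{ and then }J\to\infty. \tag{13}$$

When $\gamma=0$, this already holds with $J=1$.

Under (W$_\gamma$), the reason is as follows. Lemma 3(b) shows that the leading $x_j$ converge jointly in law to $-\log\Gamma_j$. We have $\beta'(X_j-X_1)=(\beta'b_n/k_n)(x_j-x_1)$. The factor $\beta'b_n/k_n$ tends to $(1-\epsilon_0)/\gamma$, which exceeds some $\eta>\kappa$. Finally,

$$E\sum_{\mathcal T}e^{\eta x_j}I(x_j<-K)\le e^{-(\eta-\kappa)K}/(\eta-\kappa).$$

Under (P$_\alpha$), the ratio $X_2/X_1$ converges in law to $(\Gamma_1/\Gamma_2)^{1/\alpha}<1$. Also $L/\log n\to1-1/\alpha$ and $|\mathcal T|=O_p\{(\log n)^{2\alpha+1}\}$. This gives (13) with $J=1$.

*Step 2: the fitted weights.* By (13) and monotonicity,

$$\sum_{\mathcal T}e^{\widehat\beta X_j}\le O_p(1)\exp\{\max(\widehat\beta,\beta')X_1\}=o_p(n). \tag{14}$$

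By (12) and truncation, $n^{-1}\sum_{j\notin\mathcal T}(1+X_j)|e^{\widehat\beta X_j+\widehat\theta A_j}-1|\to0$. Hence $\widehat H\to H$ uniformly, and the score equation for $\beta$ gives

$$\sum_{\mathcal T}X_jw_j=n\{\mu+o_p(1)\}. \tag{15}$$

On the event $\widehat\beta\le\beta'$, (14) would make the left side $o_p(n)$. So $\widehat\beta>\beta'$ with probability tending to one. Then (14), (15) and $1/H(Y_1)=O_p(1)$ give $\widehat\beta X_1=L+O_p(1)$.

Put $W=\sum_{\mathcal T}w_j$, $p_j=w_j/W$ and $\bar A_n=\sum_{\mathcal T}p_jA_j$. If $\gamma=0$, then $p_1\to1$. If $\gamma>0$, the factors $e^{\widehat\beta(X_j-X_1)}$ converge jointly in law to $(\Gamma_1/\Gamma_j)^{1/\gamma}$. By (13), $(p_j)_{j\in\mathcal T}$ then converges in law in $\ell^1$ to weights proportional to $H_j\Gamma_j^{-1/\gamma}$. The convergence is joint with the assignments, which are independent of the limiting weights.

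As in the proof of Theorem 2, these weights have the law of $(P_j)$ after reordering. In all cases,

$$\Big(\bar A_n,\ \sum_{\mathcal T}p_j^2(A_j-\bar A_n)^2\Big)\xrightarrow{d}\Big(\bar A,\ \sum_jP_j^2(A_j^*-\bar A)^2\Big). \tag{16}$$

We also have $\sum_{\mathcal T}p_j(1-X_j/X_1)\to0$. Thus (15) gives $W=\{\mu+o_p(1)\}n/X_1$. In particular $W=o_p(n)$. Since $EX^2<\infty$, we have $X_1=o_p(\sqrt n)$ and so $\sqrt n=o_p(W)$.

*Step 3: the treatment coefficient.* The score equation for $\theta$ is $\sum_j(A_j-\pi)(\Delta_j-w_j)=0$, and $\sum_j(A_j-\pi)\Delta_j=O_p(\sqrt n)$. Furthermore,

$$\sup_{t,\ 0\le\beta\le\bar\beta}\Big|\sum_{j\notin\mathcal T}(A_j-\pi)e^{\beta X_j}I(Y_j\ge t)\Big|=O_p(\sqrt n).$$

To verify this, write the sum as its value at $\beta=0$ plus the integral of its derivative. Given all $(X_j,Y_j)$, apply Doob's inequality in $t$ to that value and to the derivative at each $\beta$, and use (12).

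Since $(A-\pi)e^{\theta A}=(A-\pi)+(1-\pi)A(e^\theta-1)$ and $EH(Y)=d$, it follows that

$$\sum_{j\notin\mathcal T}(A_j-\pi)w_j=n\widehat\theta\{\pi(1-\pi)d+o_p(1)\}+O_p(\sqrt n).$$

The score equation becomes

$$n\widehat\theta\{\pi(1-\pi)d+o_p(1)\}=W\{\pi-\bar A_n+o_p(1)\}. \tag{17}$$

This gives the limit in (i) and the sign statement in (ii). For $\gamma=0$, $\bar A\in\{0,1\}$. For $\gamma>0$, $\bar A/(1-\bar A)$ is a ratio of independent positive stable variables. In either case $\bar A\ne\pi$ almost surely.

*Step 4: the variance estimators.* Let $V_j=(X_j,A_j-\pi)^\top$, and let $\bar V(t)$ be its risk-set mean with weights $e^{\widehat\beta X_j+\widehat\theta A_j}$. By Step 2, uniformly in $t$, the first coordinate of $\bar V(t)$ is $O_p(1)$ and the second is $o_p(1)$. The observed information is

$$\mathcal I=\sum_jw_jV_jV_j^\top-\sum_j\Delta_j\bar V(Y_j)\bar V(Y_j)^\top .$$

Separating $\mathcal T$ from the other subjects gives

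$$\mathcal I_{11}=WX_1^2\{1+o_p(1)\},\quad \mathcal I_{12}=WX_1\{\bar A_n-\pi+o_p(1)\},\quad \mathcal I_{22}=n\{\pi(1-\pi)d+o_p(1)\}.$$

Put $q=\mathcal I_{12}/\mathcal I_{11}$ and $\mathcal J=\mathcal I_{22}-q\mathcal I_{12}$. Then

$$qX_1=\bar A_n-\pi+o_p(1),\qquad \mathcal J=n\{\pi(1-\pi)d+o_p(1)\}.$$

The model-based variance of $\widehat\theta$ is $1/\mathcal J$. By (17), the corresponding Wald statistic is of exact order $W/\sqrt n$ and diverges. This completes (i).

The Lin–Wei variance matrix is $\mathcal I^{-1}(\sum_jr_jr_j^\top)\mathcal I^{-1}$, with score residuals

$$r_j=\Delta_j\{V_j-\bar V(Y_j)\}-e^{\widehat\beta X_j+\widehat\theta A_j}\int_0^{Y_j}\{V_j-\bar V(t)\}\,d\widehat H(t).$$

Its entry for $\widehat\theta$ is $\mathcal J^{-2}\sum_j(r_{j2}-qr_{j1})^2$. Uniformly in $j$,

$$r_{j2}-qr_{j1}=-w_j\{A_j-\pi-qX_j+o_p(1)\}+O_p(1).$$

The $O_p(1)$ terms and the subjects outside $\mathcal T$ contribute a vector of Euclidean norm $O_p(\sqrt n)=o_p(W)$, by (12). Therefore

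$$W^{-2}\sum_j(r_{j2}-qr_{j1})^2=\sum_{\mathcal T}p_j^2(A_j-\bar A_n)^2+o_p(1).$$

By (17), the sandwich Wald statistic equals

$$\frac{\pi-\bar A_n+o_p(1)}{\{\sum_{\mathcal T}p_j^2(A_j-\bar A_n)^2+o_p(1)\}^{1/2}} .$$

Now apply (16). For $\gamma=0$, the denominator tends to zero and the numerator stays away from zero, which proves (ii). For $\gamma>0$, the limiting denominator is positive and the limit is $Z_\gamma$.

Finally, $1-P_1\le\Gamma_1^{1/\gamma}\sum_{j\ge2}(\Gamma_j-\Gamma_1)^{-1/\gamma}$, where the sum is finite and independent of $\Gamma_1$. So $\Pr(1-P_1\le\epsilon)\ge c\epsilon^\gamma$ for $0<\epsilon\le1$. On that event,

$$|Z_\gamma|\ge\{\min(\pi,1-\pi)-\epsilon\}/(\sqrt2\,\epsilon).$$

Taking $\epsilon$ to be a small multiple of $1/x$ proves the tail bound in (iii). ∎
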